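# Leave-Two-Out Continuous Updating Estimators: Inference with Proportionally Many Weak Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit theory for generalized empirical likelihood estimators needs the number of moments $q$ to be small relative to the sample size $n$. We modify the continuous updating estimator so that each pair of observations is weighted by a matrix estimated without that pair. The criterion has a closed form and an exactly centered score. We prove asymptotic normality, with consistent standard errors, for $q$ up to a constant multiple of $n$. The moments may be nonlinear, heteroskedastic and skewed, and no instrument is discarded.

We assume iid data, moment functions analytic in the parameter, and bounded moments of every order for their normalized linear combinations. We also assume identification and nondegeneracy conditions, and a well conditioned weighting matrix, which a ridge always provides. The concentration parameter must be at least $n^\delta q^{1/2}$ for some $\delta>0$, or $n^\delta q^{2/3}$ if identification strength is allowed to vary freely across parameters. For $q\ge n^\delta$ we obtain identification robust and overidentification tests. If $q/n$ and the ridge vanish, and $q$ is at most of the order of the concentration parameter, the estimator attains the Newey–Windmeijer variance. No estimator attains it throughout the model when $q/n$ has a positive limit.

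JEL Codes: C13, C26, C55.

Keywords: Many Weak Moments, Irrelevant Instruments, Jackknife, Heteroskedasticity.

## 1 Introduction

Applied researchers rarely know which of their instruments matter. With heteroskedastic data, efficient use of the instruments calls for a weighting matrix estimated from the residuals, and a long list of instruments makes this step harmful. Newey and Smith (2004) show that the bias of two step GMM grows with the number of moments. The same is true of the continuous updating estimator (CUE) of Hansen, Heaton and Yaron (1996) when the moments are skewed.

Caner and Fan (2012) respond by removing irrelevant instruments with adaptive lasso before applying generalized empirical likelihood (GEL). Their theory fixes the number of instruments and the reduced form coefficients. As they note, following Leeb and Pötscher (2005), weak instruments cannot be selected consistently. This leaves open the question behind their hybrid estimators. Can estimated efficient weights be used in heteroskedastic, non-Gaussian data when the instruments are numerous and individually too weak to sort?

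In linear models, Bekker (1994), Chao et al. (2012), Hausman et al. (2012) and Mikusheva and Sun (2022) let $q$ grow in proportion to $n$. Their weights depend on the instruments only, and are in general not efficient under heteroskedasticity. Han and Phillips (2006) and Newey and Windmeijer (2009) treat general moments. The GEL normality theorem of Newey and Windmeijer needs $q^3/n\to0$, and they single out the estimated weighting matrix as the obstacle to proportional growth (p. 689). The high dimensional GEL theory of Chang, Chen and Chen (2015) also needs $q/n\to0$.

The closest work is Boot and Ligtenberg (2025). They derive the null distribution of the CUE criterion under proportional growth when the moment vector is symmetric about zero. For linear models they also derive a score test, under a further independence condition. They study tests of a given parameter value, not the distribution of an estimator.

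This paper treats estimation and testing under proportional growth without symmetry. We change the CUE so that the weight for a pair of observations uses neither of them. The expected criterion is then minimized exactly at the true parameter. Under Assumptions 1–5 below, the estimator is asymptotically normal for $q=O(n)$, and one variance formula covers few and many instruments. With one parameter, our strength condition is within an arbitrarily small power of $n$ of the condition that Mikusheva and Sun (2022) show to be necessary for consistent testing.

Our moment assumption is stronger than those of Newey and Windmeijer (2009) and Boot and Ligtenberg (2025). It excludes dummies for many small groups, so our results do not contain theirs.

Leaving out observations is an old device (Angrist, Imbens and Krueger, 1999; Donald and Newey, 2000). The jackknife GMM of Newey and Windmeijer (2009) removes own products but keeps every observation in the weights. Kézdi, Hahn and Solon (2002) leave one observation out of the weights in minimum distance estimation. Park and Ayyala (2013) leave two out of diagonal weights in a test of a mean. Anatolyev and Sølvsten (2023) use leave-out variance estimates in regression. Our proofs use resolvent bounds in the style of Erdős, Knowles and Yau (2013), and Stein's method in the style of Chatterjee (2008, 2009).

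Section 2 defines the estimator and gives its limit theory. Section 3 gives the tests. Section 4 describes computation and the ridge. Section 5 treats efficiency, and Section 6 concludes. All proofs are in the Appendix. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C,\delta$ do not depend on $n$.

## 2 Structural Estimation Via Leave-Two-Out Weighting

The observations are $O_1,\dots,O_n$, and their distribution may change with $n$. The moments are $g_i(\beta)=g(O_i,\beta)\in\mathbb R^q$, with $\beta\in\mathcal B\subset\mathbb R^p$. The leading example is linear IV, where $g_i(\beta)=z_i(y_i-x_i'\beta)$.

For a ridge parameter $\tau\ge0$ and an index set $I$, put
$$R_I(\beta)=\Big(\sum_{l\notin I}g_l(\beta)g_l(\beta)'+n\tau I_q\Big)^{-1},$$
and write $R=R_\emptyset$. Suppressing $\beta$, define
$$K_{ij}=g_i'R_{ij}g_j,\qquad t_i=\sum_{j\ne i}K_{ij},\qquad Q=\sum_it_i,\qquad \hat\beta=\arg\min_{\beta\in\mathcal B}Q(\beta).\tag{1}$$
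Only one inverse is needed. With $P_{ij}=g_i'Rg_j$, the Sherman–Morrison formula gives
$$K_{ij}=\frac{P_{ij}}{(1-P_{ii})(1-P_{jj})-P_{ij}P_{ji}}.\tag{2}$$
The usual CUE minimizes $\sum_{i,j}P_{ij}$ with $\tau=0$. When $\tau=0$, our estimator shares its invariance to nonsingular linear transformations of the moments.

Let $G_i=\partial g_i/\partial\beta'$, with columns $G_{ik}$. The score is $S=\nabla Q/2=\sum_i\xi_i$, where
$$\xi_{ik}=g_i'\sum_{j\ne i}R_{ij}\Big[G_{jk}-\Big(\sum_{l\ne i,j}G_{lk}g_l'\Big)R_{ij}g_j\Big].\tag{3}$$
The bracket is a leave-two-out form of the orthogonalized Jacobian of Kleibergen (2005).

For any statistic $T$, let $T^{(i)}$ be its value after deleting observation $i$, holding $n\tau$ fixed. Put $\Delta_iT=T-T^{(i)}$, and define
$$\hat v=\sum_it_i\Delta_iQ,\qquad \hat\Sigma=\frac12\sum_i\big[\xi_i(\Delta_iS)'+(\Delta_iS)\xi_i'\big],\qquad \hat H=\frac12\nabla^2Q.$$
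The variance estimate for $\hat\beta$ is $\hat V=\hat H^{-1}\hat\Sigma\hat H^{-1}$, evaluated at $\hat\beta$.

Let $\nu(\beta)=Eg_i(\beta)$. At the true value $\beta_0$, let $\Omega=Eg_ig_i'$ and $\Gamma=EG_i$, and let $U_i$ have columns
$$G_{ik}-EG_{ik}-E[G_{ik}g_i']\Omega^{-1}g_i.$$
The concentration parameter is $\mu^2=\lambda_{\min}(n\Gamma'\Gamma)$. Let $\kappa$ be the ratio of the largest to the smallest singular value of $\Gamma$, so $\kappa=1$ when $p=1$.

**Assumptions.**

1. The $O_i$ are iid, $p$ is fixed, and $p\le q\le Cn$. The fixed compact set $\mathcal B$ contains the ball of radius $c$ around $\beta_0$. Also $\nu(\beta_0)=0$ and $\lambda_{\min}(\Omega)\ge c$.

2. The function $g_i(\cdot)$ extends analytically to a fixed complex neighborhood $\mathcal N$ of $\mathcal B$. For every $m$ there is $C_m$ with $E|e'g_i(\beta)|^m\le C_m$ for all $n$, all unit vectors $e$ and all $\beta\in\mathcal N$.

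3. The ridge is nonrandom, $0\le\tau\le C$, and for every $D$,
$$\Pr\Big\{\inf_{\beta\in\mathcal B}\lambda_{\min}\Big(n^{-1}\sum_{i>4}g_i(\beta)g_i(\beta)'\Big)+\tau<c\Big\}=O(n^{-D}).$$

4. On $\mathcal N$, $\|\nu(\beta)\|\le C\|\Gamma(\beta-\beta_0)\|$. For every unit vector $d$, $n\|\Gamma d\|^2+E\|U_id\|^2\ge cq$.

5. On $\mathcal B$, $\|\nu(\beta)\|\ge c\|\Gamma(\beta-\beta_0)\|$. Also $\mu^2\ge n^\delta\min(\kappa q^{1/2},q^{2/3})$.

In linear IV, Assumption 2 holds if $y_i$, $x_i$ and every $e'z_i$ have uniformly bounded moments of each order. Sub-Gaussian instruments are an example. No restriction is placed on the form of heteroskedasticity or skewness.

Assumption 3 is automatic if $\tau\ge c$. Section 4 gives conditions for $\tau=0$.

The two bounds on $\nu$ hold with equality in linear models. The second part of Assumption 4 rules out a degenerate score. It holds if $\mu^2\ge cq$. In linear IV it also holds if $E\|z_i\|^2\ge cq$ and the variance of $x_i$, given the instruments and the structural error, is bounded below.

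The reason for leaving out two observations is the following finite sample result.

**Lemma 1.** *Let $\tau>0$. Under Assumptions 1–2, for $\beta\in\mathcal B$,*
$$EQ(\beta)=n(n-1)\,\nu(\beta)'E[R_{12}(\beta)]\,\nu(\beta).$$
*Moreover $ES(\beta_0)=0$, $E\hat\Sigma(\beta_0)=\operatorname{Var}S(\beta_0)$ and $E\hat v(\beta_0)=\operatorname{Var}Q(\beta_0)$.*

### 2.1 Limit Theory

**Theorem 1.** *Under Assumptions 1–5, $\hat\beta-\beta_0\xrightarrow{p}0$. For every nonrandom nonzero $\ell\in\mathbb R^p$,*
$$\frac{\ell'(\hat\beta-\beta_0)}{(\ell'\hat V\ell)^{1/2}}\xrightarrow{d}N(0,1),\qquad (\hat\beta-\beta_0)'\hat V^{-1}(\hat\beta-\beta_0)\xrightarrow{d}\chi^2_p.$$

The theorem holds along every sequence of distributions satisfying the assumptions. Individual reduced form coefficients may be zero, local to zero or large, in any combination.

When $q/n$ does not vanish, $nR_{ij}$ need not be close to any nonrandom matrix. The usual reduction of the criterion to a U-statistic is then unavailable. The proof instead shows that the unbiased variance estimates of Lemma 1 concentrate, and deduces normality from this.

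## 3 Identification Robust and Overidentification Tests

The same criterion gives Anderson–Rubin, score and overidentification tests. Each rejects for large values.

**Theorem 2.** *Let $q\ge n^\delta$.*

*(i) Under Assumptions 1–3, $Q(\beta_0)/\hat v(\beta_0)^{1/2}\xrightarrow{d}N(0,1)$.*

*(ii) Under Assumptions 1–4, $S(\beta_0)'\hat\Sigma(\beta_0)^{-1}S(\beta_0)\xrightarrow{d}\chi^2_p$.*

*(iii) Under Assumptions 1–5, $Q(\hat\beta)/\hat v(\hat\beta)^{1/2}\xrightarrow{d}N(0,1)$.*

Parts (i) and (ii) place no lower bound on identification strength. They are counterparts of Theorems 1 and 2 of Boot and Ligtenberg (2025). They do not need symmetry, and part (ii) does not need linearity.

## 4 Algorithm and the Choice of the Ridge Parameter

Let $M$ and $M_k$ be the $n\times q$ matrices with rows $g_i'$ and $G_{ik}'$.

1. Compute $P=MRM'$ and evaluate $Q$ from (2). Minimize over $\beta$.
2. Obtain $\xi_{ik}$ by differentiating the $i$th row sum of (2) with respect to $P$, in the direction $MRM_k'(I_n-P)$.
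3. Obtain $Q^{(l)}$ and $S^{(l)}$ from the update $P^{(l)}_{ij}=P_{ij}+P_{il}P_{lj}/(1-P_{ll})$, and form $\hat v$ and $\hat V$.

One evaluation of the criterion costs $O(n^2q)$ operations. The standard errors cost $O(n^3)$, once. The variance estimates are positive definite with probability approaching one, though not in every sample.

A ridge is necessary when $q\ge n$. In the following two cases, given Assumptions 1–2, Assumption 3 holds with $\tau=0$. In both, a polynomially fine net gives uniformity in $\beta$.

First, suppose $q/n$ is below a small constant and $\lambda_{\min}(Eg_i(\beta)g_i(\beta)')\ge c$ on $\mathcal B$. Oliveira (2016) shows that when linear combinations have uniformly bounded kurtosis, the sample second moment matrix is at least $1-C\{(q+x)/n\}^{1/2}$ times its mean, with probability at least $1-2e^{-x}$. Take $x=\log^2n$.

Second, consider linear IV with $z_i\sim N(0,I_q)$, $\limsup q/n<1$, and a uniformly bounded density for $y_i-x_i'\beta$. Fix a small $\epsilon>0$. Outside an exponentially small event, at least $(1-\epsilon)n$ residuals are bounded away from zero. The least singular value of an $m\times q$ standard Gaussian matrix is below $\sqrt m-\sqrt q-x$ with probability at most $e^{-x^2/2}$. A union bound over subsets of $\lceil(1-\epsilon)n\rceil$ rows gives the assumption.

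## 5 Oracle Efficiency

The many weak moment variance of Newey and Windmeijer (2009) is
$$V_0=H_0^{-1}(H_0+\Lambda)H_0^{-1},\qquad H_0=n\Gamma'\Omega^{-1}\Gamma,\qquad \Lambda=E[U_i'\Omega^{-1}U_i].$$
It is the sandwich variance of the oracle criterion that replaces $nR_{ij}(\beta)$ by $[Eg_i(\beta)g_i(\beta)']^{-1}$.

**Theorem 3.** *Let Assumptions 1–5 hold, with $q=O(\mu^2)$ or $\kappa=O(1)$.*

*(i) With probability approaching one, $\hat V\preceq CV_0$.*

*(ii) If $q/n\to0$ and $\tau\to0$, then $V_0^{-1/2}(\hat\beta-\beta_0)\xrightarrow{d}N(0,I_p)$.*

Since $\|\Lambda\|\le Cq$, the variance in (ii) reduces to $H_0^{-1}$ when $q=o(\mu^2)$. This is no larger than the efficient GMM variance for any subset of the moments, including the subset that a hybrid estimator tries to select. Under strong identification and our assumptions, keeping $o(n)$ irrelevant instruments therefore costs nothing to first order.

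No other estimator can dispense with the condition $q/n\to0$.

**Theorem 4.** *Let $p=1$ and $q/n\to\alpha\in(0,\infty)$. No estimator $\tilde\beta$ satisfies $V_0^{-1/2}(\tilde\beta-\beta_0)\xrightarrow{d}N(0,1)$ along every sequence satisfying Assumptions 1, 2, 4 and 5.*

## 6 Conclusion

Removing each pair of observations from its own weight centers the continuous updating criterion exactly. Under our assumptions this gives valid inference with proportionally many weak moments, without instrument selection. Three questions remain open: dummies for small groups, nonsmooth moments, and the best attainable variance when $q/n$ has a positive limit. We have not studied finite sample performance by simulation.

## APPENDIX

**Proof of Lemma 1.** The variables $g_i$, $g_j$ and $R_{ij}$ are independent, which gives $EQ$. At $\beta_0$, both $t_i$ and $\xi_{ik}$ equal $g_i'$ times a vector not involving $O_i$. They have mean zero given the other observations, so they are orthogonal to $Q^{(i)}$ and $S^{(i)}$. Thus $EQ^2=\sum_iEt_iQ=\sum_iEt_i\Delta_iQ$, and likewise for $S$. **Q.E.D.**

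**Preliminaries.** Assumptions 1–3 are in force until the proof of Theorem 4. Put $a=q/n$ and $\psi=q^{1/2}/n$, so that $n\psi^2=a\le C$.

An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. Write $X\prec b$, or $X=O_\prec(b)$, if $|X|\le n^\epsilon b$ is overwhelming for every $\epsilon>0$. The probability bounds are uniform in all indices and parameter values.

We handle derivatives by a complex extension. Fix $\eta>0$. Call a pair of complex points $(\beta_1,\beta_2)$ *admissible* if both are within $n^{-\eta}$ of a common point of $\mathcal B$. For such a pair put
$$u_i=g_i(\beta_1),\qquad v_i=g_i(\beta_2),\qquad \rho=a^{1/2}+\|Eu_i\|+\|Ev_i\|\le C,$$
$$R_I=\Big(\sum_{l\notin I}v_lu_l'+n\tau I_q\Big)^{-1},\qquad P_{ij}=u_i'Rv_j,\qquad K_{ij}=u_i'R_{ij}v_j.$$
A prime denotes transposition without conjugation. Define $t_i$ and $Q$ as in (1). Transposition shows that $Q(\beta_1,\beta_2)$ is symmetric in its arguments. Hence at $\beta_1=\beta_2$ we have $S=\partial Q/\partial\beta_2$ and $\xi_i=\partial t_i/\partial\beta_2$, which is (3).

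We use four facts.

(a) By Assumption 2, $h'g_i(\beta)\prec\|h\|$ whenever $h$ is independent of $O_i$. Also $\|g_i\|^2\prec q$ and $\|\sum_i(g_i-\nu)\|\prec(nq)^{1/2}$.

(b) Truncation and the matrix Chernoff bound (Tropp, 2012) give $\|M(\beta)\|\prec n^{1/2}$. Cauchy's formula extends this to derivatives, and to suprema over compact subsets of $\mathcal N$. Moving from a real point to an admissible pair therefore changes $R_I^{-1}$ by $O_\prec(n^{1-\eta})$. By Assumption 3 and a union bound over $I$, there is an overwhelming event $\mathcal G$ on which $\|R_I\|\le C/n$ for all admissible pairs and all $|I|\le4$. We choose $\mathcal G$ so that $t_i$, $Q$ and $Q^{(i)}$ are also bounded on it by a power of $n$. They are analytic on this event.

(c) Suppose such an analytic statistic is $O_\prec(b)$ at each point of a complex ball of radius proportional to $n^{-\eta}$. By a net and Cauchy's formula, its $k$th derivatives are $O_\prec(n^{k\eta}b)$, simultaneously on the ball of half the radius. As $\eta$ is arbitrary, bounds of the form $O_\prec(b)$ pass to derivatives.

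(d) Replacing $\tau$ by $\max(\tau,n^{-10})$ changes $t_i$, $Q$, $\Delta_iQ$ and their derivatives by $O_\prec(n^{-8})$. This affects no estimate below, so we take $\tau\ge n^{-10}$. At real $\beta_1=\beta_2$, all statistics then have moments bounded by powers of $n$. Bounds $O_\prec(b)$ thus hold in every $L^m$ up to a factor $n^\epsilon$, and we may differentiate under expectations. Also, for $\beta\in\mathcal B$,
$$cI_q\preceq nER_{12}(\beta)\preceq CI_q,\tag{4}$$
where the lower bound follows from $ER_{12}\succeq(ER_{12}^{-1})^{-1}$.

A star denotes the same object computed from an independent sample.

**Lemma A.1.** *For an admissible pair, $t_i\prec\rho$, $\Delta_iQ\prec\rho$ and $Q-Q^*\prec n^{1/2}\rho$.*

**Proof.** *Step 1: entries and row sums.* Put $w_i=(1-P_{ii})^{-1}=1+u_i'R_iv_i$. The Sherman–Morrison formula gives
$$R_iv_i=w_iRv_i,\qquad P^{(l)}_{ij}=P_{ij}+w_lP_{il}P_{lj},\qquad K_{ij}=w_i^{(j)}w_jP_{ij},\tag{5}$$
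and hence (2). By (a) and (b), $\|P\|\prec1$, and $P_{ii}$, $P_{ii}^{(j)}$, $w_i-1$ and $w_i^{(j)}-1$ are all $O_\prec(a)$. Since $R_{ij}v_j$ is independent of $O_i$, we have $K_{ij}\prec\psi$. By (5), $P_{ij}\prec\psi$ for $i\ne j$.

Next, $t_i=u_i'R_i\sum_{j\ne i}w_j^{(i)}v_j$. The sum has norm $O_\prec(n\rho)$, because
$$\Big\|\sum_{j\ne i}v_j\Big\|\prec n\rho,\qquad \Big\|\sum_{j\ne i}(w_j^{(i)}-1)v_j\Big\|\prec\|M(\beta_2)\|\,n^{1/2}a\prec na.$$
Neither the sum nor $R_i$ involves $O_i$, so $t_i\prec\rho$.

Let $N$ be $P$ with its diagonal set to zero, and put $r=Nw$ and $s=N'w$. Then $\|N\|\prec1$, and (2) becomes
$$K_{ij}=w_iw_jN_{ij}+F_{ij},\qquad F_{ij}=\frac{w_i^2w_j^2N_{ij}^2N_{ji}}{1-w_iw_jN_{ij}N_{ji}}\prec\psi^3.$$
Therefore
$$t_i=w_ir_i+O_\prec(a\psi),\qquad r_i\prec\rho,\qquad s_i\prec\rho.\tag{6}$$
The bound on $s_i$ follows by exchanging $\beta_1$ and $\beta_2$.

*Step 2: the main part of $Q$.* Write $Q=w'Nw+\sum_{i\ne j}F_{ij}$, and delete observation $l$. By (5), $w_i$ changes by
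$$h_i=w_i^2w_lN_{il}N_{li}+O_\prec(\psi^4),\qquad i\ne l.$$
Set $h_l=0$, so $\|h\|\prec n^{1/2}\psi^2$. Let $\bar w$ be $w+h$ with its $l$th entry set to zero. Then
$$(w'Nw)^{(l)}=\bar w'N\bar w+w_l\Big[\Big(\sum_i\bar w_iN_{il}\Big)\Big(\sum_jN_{lj}\bar w_j\Big)-\sum_i\bar w_i^2N_{il}N_{li}\Big].$$
We have $h'Nh\prec n\psi^4$ and $\sum_i|h_i|(|N_{il}|+|N_{li}|)\prec a\psi$. So
$$\bar w'N\bar w=w'Nw-w_l(r_l+s_l)+\sum_ih_i(r_i+s_i)+O_\prec(a\psi),$$
and the bracket equals $r_ls_l-\sum_iw_i^2N_{il}N_{li}+O_\prec(a\psi)$. Hence $\Delta_l(w'Nw)=D_l+O_\prec(a\psi)$, where
$$D_l=w_l\Big[r_l+s_l-r_ls_l+\sum_iw_i^2N_{il}N_{li}(1-r_i-s_i)\Big]\prec\rho.\tag{7}$$

*Step 3: the cubic part.* The terms $F_{il}$ and $F_{li}$ sum to $O_\prec(a\psi)$. For the others, view $F_{ij}$ as a function of $(N_{ij},N_{ji},w_i,w_j)$. Each argument changes by $O_\prec(\psi^2)$. The first and second derivatives in the $N$ arguments are $O_\prec(\psi^2)$ and $O_\prec(\psi)$, respectively. The derivatives in the $w$ arguments are $O_\prec(\psi^3)$. Taylor's formula and (5) give
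$$\sum_{i,j\ne l}(F_{ij}^{(l)}-F_{ij})=w_l(NBN)_{ll}+O_\prec(n^2\psi^5).$$
Here $B$ collects the first derivatives in the $N$ arguments. It does not depend on $l$, and its entries are $O_\prec(\psi^2)$. Thus
$$\sum_l|(NBN)_{ll}|^2\le\|N\|^4\|B\|_F^2\prec a^2.$$
Since $n^2\psi^5=a^2\psi$ and $n(a\psi)^2=a^3$, we conclude that
$$\sum_l|\Delta_lQ-D_l|^2\prec a^2.\tag{8}$$
In particular $\Delta_lQ\prec\rho$.

*Step 4: concentration.* Replace each of $Q$ and $Q^{(l)}$ by zero when it is undefined or exceeds $n^3$ in modulus. This changes nothing on an overwhelming event, and $Q^{(l)}$ still does not involve $O_l$. The $l$th Doob martingale difference of $Q$ equals that of $\Delta_lQ$, so its $L^m$ norm is $O(n^\epsilon\rho)$. Burkholder's inequality gives the last claim. **Q.E.D.**

**Lemma A.2.** *Take two admissible pairs, the second marked by a tilde, and let $\rho$ be the larger of their two values. Put $Y=\sum_i\tilde t_i\Delta_iQ$. For every $\epsilon>0$,*
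$$E\big[|Y-Y^*|^2\,1_{\mathcal G\cap\mathcal G^*}\big]=O(n^{1+\epsilon}\rho^2).$$

**Proof.** By (6), (8) and the Cauchy–Schwarz inequality, $Y=Y^\circ+O_\prec(n^{1/2}\rho)$, where $Y^\circ=\sum_i\tilde w_i\tilde r_iD_i$. Put $\zeta_i=(w_i,r_i,s_i,\tilde w_i,\tilde r_i)$. By (7),
$$Y^\circ=\sum_if_0(\zeta_i)+\sum_{i,j}f_1(\zeta_i)N_{ij}N_{ji}f_2(\zeta_j),$$
with $f_1=\tilde w\tilde rw$, $f_0=(r+s-rs)f_1$ and $f_2=w^2(1-r-s)$.

For $i\ne l$, (5) gives
$$r_i^{(l)}-r_i=-N_{il}w_l(1-r_l)+(Nh)_i+O_\prec(\psi^2).$$
As a matrix indexed by $(i,l)$, the first term has operator norm $O_\prec(1)$. The other terms have column norms $O_\prec(n^{1/2}\psi^2)$, and so Frobenius norm $O_\prec(a)$. The same holds for $s$ and $\tilde r$. The changes in $w_i$ and $\tilde w_i$ are $O_\prec(\psi^2)$.

Let $J$ be the $5n\times n$ matrix whose $l$th column stacks the $\zeta_i^{(l)}-\zeta_i$, with zeros for $i=l$. We have shown that $\|J\|\prec1$ and that each column has norm $O_\prec(a^{1/2})$. Pass from $Y^\circ$ to $Y^{\circ(l)}$ in three steps.

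First change $\zeta$. The gradient $\nabla_\zeta Y^\circ$ has entries $O_\prec(\rho)$. Along the segment, the Hessian has absolute row and column sums $O_\prec(1)$. The change is therefore $(J'\nabla_\zeta Y^\circ)_l+O_\prec(a)$.

Next remove the terms with an index equal to $l$. They total $O_\prec(\rho^2)$.

Last change $N$. With $f_1,f_2$ evaluated at the new $\zeta$, this adds
$$w_l\sum_{i,j}f_1(\zeta_i)f_2(\zeta_j)\,(N_{lj}N_{ji}N_{il}+N_{li}N_{ij}N_{jl})+O_\prec(n^2\psi^4).$$
Each sum is a bilinear form in $N$ with two vectors of norm $O_\prec(a^{1/2})$. So this change is $O_\prec(a)$.

Altogether,
$$\sum_l|\Delta_lY^\circ|^2\prec\|J\|^2\|\nabla_\zeta Y^\circ\|^2+n\rho^4\prec n\rho^2.$$
Truncate as in Step 4 above, and apply the Efron–Stein inequality $\operatorname{Var}T\le\sum_lE|\Delta_lT|^2$. **Q.E.D.**

From now on write $\Sigma=\operatorname{Var}S(\beta_0)$.

**Lemma A.3.** *We have $\operatorname{Var}Q(\beta_0)\ge cq$. Under Assumption 4, $\Sigma\succeq c(n\Gamma'\Gamma+qI_p)$.*

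**Proof.** Work at $\beta_0$ and put $\bar R=ER_{12}$. We have $E[Q|O_1]=0$ and $E[Q|O_1,O_2]=2g_1'\bar Rg_2$. The Hoeffding decomposition and (4) give
$$\operatorname{Var}Q\ge2n(n-1)\operatorname{tr}(\bar R\Omega\bar R\Omega)\ge cq.$$

Fix a unit vector $d$. Put $T=d'S$ and $\gamma=\Gamma d$, and write $U_i$ for $U_id$. By (3), $E[T|O_1]=(n-1)g_1'\bar R\gamma$, so $\operatorname{Var}T\ge cn\|\gamma\|^2$. This suffices unless $n\|\gamma\|^2\le c_0q$, where the constant $c_0$ may be taken as small as we like. In that case Assumption 4 gives $E\|U_1\|^2\ge cq$.

Let $Z=\sum_{i\ne j}U_i'\Omega^{-1}g_j$, so $EZ^2\le Cn^2q$. Write $d'\xi_i=g_i'b_i$, where $b_i$ does not involve $O_i$. In $E[TU_1'\Omega^{-1}g_2]$, the terms $i>2$ vanish because $Eg_i=0$. The term $i=1$ vanishes because $Eg_1U_1'=0$. The term $i=2$ is
$$E[U_1'b_2]=E[U_1'\bar RU_1]+(n-2)E[U_1'(R_{23}-R_{123})\gamma].$$
The first part is at least $ca$. By the Sherman–Morrison formula, the second has modulus at most
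$$nE\big[|U_1'R_{123}g_1|\,|g_1'R_{123}\gamma|\big]\le Ca\|\gamma\|\le Cac_0^{1/2}.$$
For small $c_0$ we get $ETZ\ge cnq$. Hence $\operatorname{Var}T\ge(ETZ)^2/EZ^2\ge cq$. **Q.E.D.**

**Lemma A.4.** *The following hold at $\beta_0$.*

*(i) If $q\ge n^\delta$, then $Q/(\operatorname{Var}Q)^{1/2}\xrightarrow{d}N(0,1)$ and $\hat v/\operatorname{Var}Q\xrightarrow{p}1$.*

*(ii) If Assumption 4 holds and $q+\mu^2\ge n^\delta$, then $\Sigma^{-1/2}S\xrightarrow{d}N(0,I_p)$ and $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\xrightarrow{p}I_p$. Also $\Sigma\preceq n^\epsilon(n\Gamma'\Gamma+qI_p)$ for every $\epsilon>0$ and large $n$.*

**Proof.** We prove (ii). Take any nonrandom sequence of unit vectors $d$. Put $T=d'S$, $\sigma^2=d'\Sigma d$ and $\rho_d=a^{1/2}+\|\Gamma d\|$. Lemma A.3 gives $\sigma^2\ge cn\rho_d^2\ge cn^\delta$.

By Assumption 4, the admissible pairs $(\beta_0,\beta_0+zd)$ have $\rho\le C\rho_d$. Lemma A.1 and (c) give $d'\xi_i\prec\rho_d$ and $\Delta_iT\prec\rho_d$. With Lemma 1, this proves the upper bound on $\Sigma$.

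Apply Lemma A.2 to two such pairs, indexed by $z$ and $\tilde z$. Then $d'\hat\Sigma d=\partial_z\partial_{\tilde z}Y$ at zero. Cauchy's formula and Minkowski's inequality bound the $L^2$ norm of $d'(\hat\Sigma-\hat\Sigma^*)d$ on $\mathcal G\cap\mathcal G^*$. The complement is negligible by (d). Since $Ed'\hat\Sigma d=\sigma^2$,
$$E|d'\hat\Sigma d-\sigma^2|=O(n^{1/2+\epsilon}\rho_d)=o(\sigma^2).\tag{9}$$

Let $f$ have first and second derivatives bounded by 2. Since $E[\xi_if(T^{(i)}/\sigma)]=0$,
$$\begin{aligned}E\Big[\frac T\sigma f\Big(\frac T\sigma\Big)\Big]&=\frac1\sigma\sum_iE\Big[d'\xi_i\Big\{f\Big(\frac T\sigma\Big)-f\Big(\frac{T^{(i)}}\sigma\Big)\Big\}\Big]\\&=E\Big[f'\Big(\frac T\sigma\Big)\frac{d'\hat\Sigma d}{\sigma^2}\Big]+O\Big(\frac{n^{1+\epsilon}\rho_d^3}{\sigma^3}\Big).\end{aligned}$$
By (9), this is $Ef'(T/\sigma)+o(1)$, uniformly in $f$. The supremum of the difference over such $f$ bounds the Wasserstein distance from $T/\sigma$ to $N(0,1)$, by Stein's lemma. The Cramér–Wold device and polarization complete (ii).

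For (i), use the same argument with $T=Q$, summands $t_i$ and $\rho=a^{1/2}$. No differentiation is needed. **Q.E.D.**

**Proof of Theorem 1.** Put $L=\mu(n\Gamma'\Gamma)^{-1/2}$, whose eigenvalues lie in $[1/\kappa,1]$. Write $\beta=\beta_0+Lb$, so that $n^{1/2}\|\Gamma(\beta-\beta_0)\|=\mu\|b\|$. Assumption 5 implies $\mu^2\ge n^\delta q^{1/2}$, and so
$$e_n:=(q^{1/2}+\mu)/\mu^2\le2n^{-\delta/2}.$$

*Step 1: consistency.* Lemma A.1 and a polynomially fine net give
$$|Q(\beta)-EQ(\beta)|\prec q^{1/2}+n^{1/2}\|\nu(\beta)\|$$
simultaneously on $\mathcal B$. By Lemma 1 and (4), $EQ(\beta)\ge cn\|\nu(\beta)\|^2$ and $EQ(\beta_0)=0$. Since $Q(\hat\beta)\le Q(\beta_0)$, we get $n\|\nu(\hat\beta)\|^2\prec q^{1/2}$. By Assumption 5, $\|\hat b\|\prec n^{-\delta/2}$. Thus $\hat\beta$ is consistent, and it is interior on an overwhelming event.

*Step 2: the Hessian.* Let $H=E\hat H(\beta_0)=n(n-1)\Gamma'\bar R\Gamma$. By (4), the eigenvalues of $LHL$ lie between $c\mu^2$ and $C\mu^2$.

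For complex $b$ in a fixed ball around zero, $\|\nu\|\le C\mu n^{-1/2}$. By Cauchy's formula, the $b$-derivatives of $\nu$ obey the same bound on a smaller ball. At real points, the derivatives of $ER_{12}$ are $O_\prec(1/n)$, by (b)–(d). So by Lemma 1 the third $b$-derivatives of $EQ$ are $O_\prec(\mu^2)$.

By Lemma A.1 and (c), the $b$-derivatives of $Q-Q^*$ are $O_\prec(q^{1/2}+\mu)$. Averaging over the starred sample gives the same bound for $Q-EQ$. Therefore $\|LS(\beta_0)\|\prec\mu^2e_n$ and, simultaneously for real $\|b\|\le n^{-\delta/4}$,
$$\|L(\hat H(\beta)-H)L\|\prec\mu^2(\|b\|+e_n).\tag{10}$$

Let $\bar H$ be the average of $\hat H$ along the segment from $\beta_0$ to $\hat\beta$. The first order condition gives $\hat\beta-\beta_0=-\bar H^{-1}S(\beta_0)$. Hence $\|\hat b\|\prec e_n$.

*Step 3: normality.* By Lemmas A.3 and A.4, $L\Sigma L$ lies between $c$ and $n^\epsilon$ times $\mu^2I_p+qL^2$. The condition number $\chi$ of $L\Sigma^{1/2}$ therefore satisfies $\chi\prec\min(\kappa,1+q^{1/2}/\mu)$. By Assumption 5,
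$$\chi e_n\prec e_n+\min(\kappa q^{1/2}/\mu^2,\;q/\mu^3)\le3n^{-\delta/2}.$$
For $\tilde H$ equal to $\bar H$ or $\hat H(\hat\beta)$, write
$$\Sigma^{-1/2}(\tilde H-H)H^{-1}\Sigma^{1/2}=(L\Sigma^{1/2})^{-1}\,L(\tilde H-H)L\,(LHL)^{-1}\,(L\Sigma^{1/2}).$$
By (10) this has norm $O_\prec(\chi e_n)$. Thus
$$\Sigma^{-1/2}H\tilde H^{-1}\Sigma^{1/2}\xrightarrow{p}I_p.\tag{11}$$
With Lemma A.4, this gives
$$\Sigma^{-1/2}H(\hat\beta-\beta_0)\xrightarrow{d}N(0,I_p).\tag{12}$$

*Step 4: standard errors.* Fix a nonrandom sequence of unit vectors $d$. For complex $b,z$ of norm at most $n^{-\eta}/2$, the pair $(\beta,\beta+zd)$ is admissible. It has $\rho\le C\rho_d$, because $\mu n^{-1/2}\le\|\Gamma d\|$. By Lemma A.1 and (c), $d'\hat\Sigma(\beta)d$ and its $b$-derivatives are $O_\prec(n\rho_d^2)$. Hence
$$d'\{\hat\Sigma(\hat\beta)-\hat\Sigma(\beta_0)\}d\prec n\rho_d^2e_n,$$
which is $o_p(d'\Sigma d)$. Polarization and Lemma A.4 give $\Sigma^{-1/2}\hat\Sigma(\hat\beta)\Sigma^{-1/2}\xrightarrow{p}I_p$. By (11),
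$$\Sigma^{-1/2}H\hat VH\Sigma^{-1/2}\xrightarrow{p}I_p.\tag{13}$$
Both limits in the theorem follow from (12) and (13). **Q.E.D.**

**Proof of Theorem 2.** Parts (i) and (ii) follow from Lemma A.4. For (iii), expand $Q(\beta_0)$ around $\hat\beta$ and use (10):
$$Q(\beta_0)-Q(\hat\beta)\prec\mu^2e_n^2\le2+2q/\mu^2\le4n^{-\delta/2}q^{1/2}.$$
Put $r_n=\min(1,q^{1/2}/\mu)$. On the complex ball $\|b\|\le n^{-\eta}r_n$ we have $\rho\le Ca^{1/2}$, so $\hat v\prec q$. Applying (c) in the variable $b/r_n$ gives
$$\hat v(\hat\beta)-\hat v(\beta_0)\prec qe_n/r_n\le2qn^{-\delta/2}.$$
Since $\operatorname{Var}Q(\beta_0)\ge cq$, part (iii) follows from Lemma A.4(i). **Q.E.D.**

**Proof of Theorem 3.** Here factors $n^\epsilon$ must be avoided. Write $X\lesssim b$ if the $L^m$ norm of $X$ is at most $C_mb$ for every $m$. Work at $\beta_0$ and fix a unit vector $d$. Write $G_i,U_i,\gamma$ for $G_id,U_id,\Gamma d$, and put $\varepsilon_n=a^{1/2}+\tau$. Define
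$$A_I=nR_I,\qquad \hat C_I=n^{-1}\sum_{l\notin I}G_lg_l',\qquad B_I=A_I\hat C_IA_I,$$
$$A^0=\Omega^{-1},\qquad C^0=EG_1g_1',\qquad B^0=A^0C^0A^0.$$
We have $\|A_I\|\lesssim1$ and $\|C^0\|\le C$.

The oracle score $T_0=n^{-1}\sum_{i\ne j}g_i'\Omega^{-1}(\gamma+U_j)$ has variance $\{1+O(1/n)\}\,d'(H_0+\Lambda)d$. By (3),
$$d'S-T_0=\frac1n\sum_{i\ne j}g_i'\big[(A_{ij}-A^0)\gamma+(A_{ij}-A^0)(G_j-\gamma)-(B_{ij}-B^0)g_j\big].\tag{14}$$

*Step 1: matrix bounds.* For $W\in\{A,B\}$ we claim
$$\|W_{12}-W^0\|_F\lesssim q^{1/2}\varepsilon_n,\qquad \|\Delta_3W_{12}\|_F\lesssim a,\qquad \|\Delta_3\Delta_4W_{12}\|_F\lesssim a\psi,\tag{15}$$
$$\|(A_{12}-A^0)\gamma\|\lesssim\varepsilon_n\|\gamma\|,\qquad \|\Delta_3A_{12}\gamma\|\lesssim\psi\|\gamma\|.\tag{16}$$

Let $\hat\Omega=n^{-1}\sum_{l>2}g_lg_l'$. Bilinear forms of $\hat\Omega-\Omega$ and $\hat C_{12}-C^0$ in fixed unit vectors are $\lesssim n^{-1/2}$. The first bounds in (15) and (16) then follow from
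$$A-A^0=A(\Omega-\hat\Omega-\tau I_q)A^0,$$
$$B-B^0=A(\hat C-C^0)A+(A-A^0)C^0A+A^0C^0(A-A^0).$$

For the differences, use
$$\Delta_3A_{12}=-\frac{A_{123}g_3g_3'A_{123}}{nw},\qquad \Delta_3\hat C_{12}=\frac{G_3g_3'}n,$$
where $w=1+g_3'A_{123}g_3/n\ge1$. The second bound in (16) follows at once.

Call a *word* a product of boundedly many factors $A$ and at most one factor $\hat C$. Every word has Frobenius norm $\lesssim q^{1/2}$. By Assumption 2 applied to each row, a word or its transpose maps an independent $g_l$ or $G_l$ to a vector of norm $\lesssim q^{1/2}$.

Now $\Delta_3W_{12}$ is a sum of boundedly many terms $n^{-1}\phi\,(X_1x)(y'X_2)$. Here $x,y\in\{g_3,G_3\}$, and the $X$'s are words not involving $O_3$. The scalar $\phi$ is a product of factors $1/w$ and factors of the form $x'X_3y/n\lesssim a$. This proves the second bound in (15).

Apply $\Delta_4$ to each factor in turn, using the same expansion. A bilinear form in a word, with one vector from $O_3$ and one from $O_4$, is $\lesssim q^{1/2}$ when the word involves neither. So each vector factor changes by $\lesssim q^{1/2}\psi$, and each scalar factor by $\lesssim\psi^2$. This proves the third bound.

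*Step 2: the score.* Let $Z_{ij}$ be the second or third summand in (14), including the factor $1/n$. It has conditional mean zero in $O_i$ and in $O_j$, as do its differences in other indices.

In $EZ_{ij}Z_{kl}$ we may replace $Z_{ij}$ by $\Delta_mZ_{ij}$ for each $m\in\{k,l\}\setminus\{i,j\}$, since the subtracted term does not involve $O_m$. The same holds with the roles reversed. By the Cauchy–Schwarz inequality and (15),
$$E\Big(\sum_{i\ne j}Z_{ij}\Big)^2\le C\big[n^2EZ_{12}^2+n^3E(\Delta_3Z_{12})^2+n^4E(\Delta_3\Delta_4Z_{12})^2\big]\le Cq\varepsilon_n^2.$$
For the first summand, put $Z_i=n^{-1}\sum_{j\ne i}g_i'(A_{ij}-A^0)\gamma$. The same argument and (16) give
$$E\Big(\sum_iZ_i\Big)^2\le nEZ_1^2+n^2E(\Delta_2Z_1)^2\le Cn\|\gamma\|^2\varepsilon_n^2.$$
By Assumption 4, $E(d'S-T_0)^2\le C\varepsilon_n^2\,d'(H_0+\Lambda)d$. Together with (16), this gives, uniformly in $d$,
$$\Big|\frac{d'\Sigma d}{d'(H_0+\Lambda)d}-1\Big|+\Big|\frac{d'Hd}{d'H_0d}-1\Big|\le C\varepsilon_n.\tag{17}$$

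*Step 3: the variance.* The eigenvalues of $LHL$ and $LH_0L$ are of exact order $\mu^2$. Since $q=O(\mu^2)$ or $\kappa=O(1)$, Lemma A.3 and (17) show that those of $L\Sigma L$ and $L(H_0+\Lambda)L$ are of exact order $\mu^2+q$. Hence $V=H^{-1}\Sigma H^{-1}\preceq CV_0$, and (13) gives (i).

If $\varepsilon_n\to0$, then (17) and these eigenvalue bounds give $V_0^{-1/2}VV_0^{-1/2}\to I_p$. Part (ii) follows from (12). **Q.E.D.**

**Proof of Theorem 4.** Let $y_i=\beta_0+x_i'\theta+e_i$, with $(e_i,x_i')'\sim N(0,I_q)$, and take $g_i(\beta)=(y_i-\beta,x_i')'$ on $\mathcal B=[-2,2]$. For $\|\theta\|\le2$ and $\beta_0\in\{0,n^{-1/2}\}$, the assumptions hold with $\mu^2=n$ and $V_0=1/n$.

Suppose $\tilde\beta$ has the stated property. Consider the test of $\beta_0=0$ against $\beta_0=n^{-1/2}$ that rejects when $\tilde\beta>n^{-1/2}/2$. Its error probabilities sum to $2\Phi(-1/2)+o(1)$, uniformly in $\|\theta\|\le2$. The same is then true when $\theta\sim N(0,I_{q-1}/q)$, because $\Pr(\|\theta\|>2)\to0$.

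Let $X$ have rows $x_i'$, let $B=XX'/q$, and let $\iota$ be the vector of ones. Under this prior and given $X$, $y\sim N(\beta_0\iota,I_n+B)$. By the Neyman–Pearson lemma, the conditional error probabilities of any test sum to at least $2\Phi(-\mathcal I^{1/2}/2)$, where
$$\mathcal I=\frac{\iota'(I_n+B)^{-1}\iota}{n}\le1-\frac{\iota'B\iota}{n(1+\|B\|)}.$$
We have $\iota'B\iota/n\xrightarrow{p}1$. Since $\alpha>0$, $\|B\|\le C$ with probability approaching one. So $\mathcal I\le1-c$ with probability approaching one, which contradicts the error sum above. **Q.E.D.**
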